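\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hmu}{\widehat\mu_N}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Moment estimators for discretely observed threshold Ornstein-Uhlenbeck
processes: a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a threshold Ornstein-Uhlenbeck process sampled with a fixed time step, Hu and Xi
proved that their generalized moment estimators of the drift are strongly consistent
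and asymptotically normal. We give a short proof from textbook facts. The limit
theorems come from the meeting of two independent solutions. The moment equations can
be inverted because their Jacobian is a covariance matrix. The argument removes the
non-degeneracy hypothesis of the original theorem, gives global instead of local
uniqueness, and applies to any number of regimes.
\end{abstract}

\section{Introduction}

Fix thresholds $-\infty=\theta_0<\theta_1<\cdots<\theta_m=\infty$, which cut the line
into the regimes $J_i=\{x\in\RR:\theta_{i-1}<x\le\theta_i\}$, and write $I_i$ for the
indicator function of $J_i$. The threshold Ornstein-Uhlenbeck (OU) process driven by a
standard Brownian motion $W$ is the solution of
\begin{equation}\label{e:sde}
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad b(x)=\sum_{i=1}^m(\beta_i-\alpha_ix)I_i(x),
\end{equation}
started at an arbitrary point $X_0\in\RR$. The thresholds and $\sigma>0$ are known. The
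parameters $\alpha_i>0$ and $\beta_i\in\RR$ are to be recovered from
$X_h,X_{2h},\ldots,X_{Nh}$, where $h>0$ stays fixed as $N\to\infty$.

Threshold models come from nonlinear time series \citep{Tong}. Their continuous-time
versions were studied by \citet{BHG} and \citet{BW}, and were applied to interest rates
by \citet{DGS}. For inference from a continuous record we refer to \citet{Kut},
\citet{SC} and \citet{LP}. \citet{MP} and \citet{HZ} also treat discrete observations,
with a step $h$ that tends to zero.

The case of fixed $h$ was treated, for $m=2$, by \citet{HX}, whose statements we quote
with the numbering of the arXiv version. They match sample moments with moments of the
invariant law, and show that the resulting estimators are strongly consistent and
asymptotically normal. Their proof, the only one we know, has two halves. The
probabilistic half rests on the theory of $T$-processes, Harris recurrence and
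$V$-uniform ergodicity, through \citet{STB} and \citet{MT93,MT09}. The analytic half
expresses the moments by Mills ratios and differentiates these expressions. When all
four drift parameters are unknown, this produces two Jacobian determinants. Their
non-vanishing is supported by plots and kept as a hypothesis, and the uniqueness
obtained is local.

We replace each half by one observation. The first is that two independent solutions of
\eqref{e:sde} meet exponentially fast. This single estimate gives the existence of the
invariant law, the decay of correlations, and the reduction to a stationary start. The
second is that the invariant law, conditioned on $J_i$, belongs to an exponential
family whose natural parameter is $(\alpha_i,\beta_i)$ itself. If one does not change
variables, the Jacobian is therefore a covariance matrix, and no determinant has to be
computed.

Both tools are classical, and we claim only their use for this theorem. Coupling by
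independent copies goes back to Doeblin \citep[see][]{Lin}, and the use of a concave
function of the distance follows \citet{CL} and \citet{Eb}. For piecewise continuous
drifts, the closest work we know is that of \citet{BH}. They combine a change of
variable with reflection coupling to treat time integrals of continuous functions,
whereas we need sampled sums of discontinuous ones. The martingale decomposition below
is that of \citet{GL}. The injectivity of the mean map of an exponential family is
standard \citep{BN}, and estimation for truncated normal laws from independent samples
was studied by \citet{Co} and \citet{dC}.

The theorem of Hu and Xi comes in three cases. We prove all three, with the same
estimators and the same limiting covariances. When $m=2$ we write $\theta=\theta_1$.
\begin{enumerate}
\item[(1)] Section \ref{sub:I} treats $\beta_1=\beta_2=\theta=0$. Here the estimators
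of $\alpha_1,\alpha_2$ are explicit functions of moments of any real order $n>0$.
\item[(2)] Section \ref{sub:II} treats $\beta_1=\beta_2=0$ and $\theta\ne0$. Here
$\alpha_1,\alpha_2$ are estimated from conditional means.
\item[(3)] Section \ref{sub:III} treats the main case, in which all the $\alpha_i$ and
$\beta_i$ are estimated from two conditional moments per regime. We need no hypothesis
on the Jacobians, the solution is globally unique, and $m$ is arbitrary.
\end{enumerate}
Section \ref{sec:erg} contains the probabilistic half, and Section \ref{sec:con} some
closing comments. Appendix \ref{app}, which the proofs do not use, explains the sign of
the determinants plotted by Hu and Xi.

\section{Coupling, invariant density and ergodicity}\label{sec:erg}

Since $b$ is Borel with linear growth, \eqref{e:sde} has a weak solution for every
initial law, this solution is unique in law, and it is a Markov process
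\citep[Sections 5.3 and 5.4]{KS}. We denote its semigroup by $P_t$. Besides basic
stochastic calculus, Birkhoff's ergodic theorem and the delta method
\citep[Theorem 3.1]{vdV}, we use the following two facts, where $\Rightarrow$ is
convergence in law.
\begin{enumerate}
\item[(a)] It\^o's formula holds for $F\in C^1(\RR)$ with $F'$ absolutely continuous,
and any Borel version of $F''$ may be used in it \citep[Section 3.7]{KS}.
\item[(b)] A stationary ergodic sequence of square integrable martingale differences
$\Delta_k$ satisfies $N^{-1/2}\sum_{k=1}^N\Delta_k\Rightarrow\mathbf N(0,\EE\Delta_1^2)$
\citep{Bil}.
\end{enumerate}

Let $(X,W)$ and $(Y,W')$ be independent solutions of \eqref{e:sde} with integrable
initial values, and set
\begin{equation}\label{e:glue}
\tau=\inf\{t\ge0:X_t=Y_t\},\qquad
Z_t=\begin{cases}X_t,&t<\tau,\\ Y_t,&t\ge\tau.\end{cases}
\end{equation}
Then $Z_0=X_0$, and $Z$ solves \eqref{e:sde} driven by
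$W_{t\wedge\tau}+W'_t-W'_{t\wedge\tau}$, which is a Brownian motion by L\'evy's
characterization. Hence $Z$ has the same law as $X$.

\begin{lemma}\label{l:meet}
There are constants $C,\lambda>0$, depending only on $b$ and $\sigma$, such that
\[
\PP(\tau>t)\le Ce^{-\lambda t}\bigl(1+\EE|X_0-Y_0|\bigr),\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
Let $a=\min_i\alpha_i$, and let $\kappa$ be the sum of the absolute values of the jumps
of $b$. Then $b(x)-b(y)\le\kappa-a(x-y)$ for $x\ge y$. Before $\tau$ the continuous
process $X-Y$ keeps its sign. So, up to time $\tau$, the distance $R=|X-Y|$ is an It\^o
process with drift at most $\kappa-aR$ and with $d\langle R\rangle_t=2\sigma^2dt$.

Put $\gamma=(\kappa+1)/\sigma^2$, $r_0=2(\kappa+1)/a$, $c=(\kappa+1)e^{\gamma r_0}$ and
\[
V(r)=1+r+c\,(1-e^{-\gamma r})/\gamma,\qquad r\ge0.
\]
Then $V'>0$, $1\le V(r)\le(1+c)(1+r)$, and
\[
\sigma^2V''(r)+(\kappa-ar)V'(r)=\kappa-ar-c(1+ar)e^{-\gamma r}\le-1-ar/2.
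\]
The inequality holds for $r\le r_0$ because $ce^{-\gamma r}\ge\kappa+1$, and for
$r\ge r_0$ because $ar/2\ge\kappa+1$. Its right side is at most $-\lambda V(r)$ with
$\lambda=\min(1,a/2)/(1+c)$. By It\^o's formula,
$e^{\lambda(t\wedge\tau)}V(R_{t\wedge\tau})$ is a nonnegative local supermartingale.
Since $V\ge1$, Fatou's lemma gives
$e^{\lambda t}\PP(\tau>t)\le\EE V(R_0)\le(1+c)(1+\EE R_0)$.
\end{proof}

Next we recover the invariant density, which is well known \citep{BHG,BW}. Let
\begin{equation}\label{e:psi}
\mu(dx)=\psi(x)\,dx,\qquad
\psi(x)=c_\psi\exp\Bigl(\frac2{\sigma^2}\int_0^xb(y)\,dy\Bigr),
\end{equation}
where $c_\psi$ makes $\mu$ a probability measure. On $J_i$ the function $\psi$ is a
constant multiple of $\exp((2\beta_ix-\alpha_ix^2)/\sigma^2)$, so all moments of $\mu$
are finite.

\begin{proposition}\label{p:inv}
The law $\mu$ is invariant for \eqref{e:sde}.
\end{proposition}

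\begin{proof}
Let $\nu_t$ be the law at time $t$ of the solution started at $0$. By Gronwall's
inequality, the first absolute moments of $\nu_s$, $0\le s\le1$, are bounded. Lemma
\ref{l:meet} with $X_0=0$ and $Y_0\sim\nu_s$ gives
\[
\sup_A|\nu_t(A)-\nu_{t+s}(A)|\le\PP(Z_t\ne Y_t)\le C'e^{-\lambda t},
\qquad t\ge0,\quad 0\le s\le1.
\]
Summing over unit steps, we see that $\nu_t$ converges in total variation to a
probability measure $\nu$. It is invariant, since $\nu P_s=\lim_t\nu_{t+s}=\nu$.

To identify $\nu$, take $\varphi\in C_c^\infty(\RR)$ and
$F(x)=\int_0^x\varphi(y)/\psi(y)\,dy$. Then $F$ is bounded, $F'$ is Lipschitz with
compact support, and $(\varphi'-2b\varphi/\sigma^2)/\psi$ is a version of $F''$. Thus
$\frac12\sigma^2F''+bF'=\frac12\sigma^2\varphi'/\psi$. For a solution with
$Y_0\sim\nu$, fact (a) yields
\[
0=\EE F(Y_1)-\EE F(Y_0)=\frac{\sigma^2}2\int\varphi'(x)\,\frac{\nu(dx)}{\psi(x)}.
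\]
So the locally finite measure $\nu/\psi$ has distributional derivative zero, and is a
multiple of Lebesgue measure. Hence $\nu=\mu$.
\end{proof}

For a Borel function $f:\RR\to\RR^d$, write $\mu(f)=\int f\,d\mu$ and
$\hmu(f)=N^{-1}\sum_{k=1}^Nf(X_{kh})$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$.
From now on $Y$ is a stationary solution, with $Y_0\sim\mu$. Set
\begin{equation}\label{e:Sigma}
\Sigma(f)=\Cov(f(Y_0),f(Y_0))+\sum_{k=1}^\infty
\bigl[\Cov(f(Y_0),f(Y_{kh}))+\Cov(f(Y_{kh}),f(Y_0))\bigr].
\end{equation}
This is the covariance matrix used by \citet[(3.9) and Appendix B]{HX}.

\begin{proposition}\label{p:lim}
If $\|f\|_4<\infty$, then \eqref{e:Sigma} converges absolutely, and for every
$X_0\in\RR$ and $h>0$,
\[
\hmu(f)\to\mu(f)\quad\text{a.s.},\qquad
\sqrt N\bigl(\hmu(f)-\mu(f)\bigr)\Rightarrow\mathbf N(0,\Sigma(f)).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: decay of correlations.} Use \eqref{e:glue} with two stationary
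solutions. Then $P_tf(X_0)-\mu(f)=\EE[f(Z_t)-f(Y_t)\mid X_0]$, and the difference inside
vanishes unless $\tau>t$. The inequalities of Jensen and H\"older, with Lemma
\ref{l:meet}, give
\begin{equation}\label{e:decay}
\|P_tf-\mu(f)\|_2\le2\|f\|_4\,\PP(\tau>t)^{1/4}\le C''\|f\|_4\,e^{-\lambda t/4}.
\end{equation}
So \eqref{e:Sigma} converges absolutely, by the Cauchy-Schwarz inequality.

Let $A\in\sigma(Y_0,Y_h,\ldots,Y_{jh})$, let $B$ be a measurable set of sequences, and
let $q(x)$ be the probability that the sampled solution started at $x$ lies in $B$. By
the Markov property and \eqref{e:decay},
\[
\PP\bigl(A\cap\{(Y_{(j+n+k)h})_{k\ge0}\in B\}\bigr)
=\EE[P_{nh}q(Y_{jh});A]\to\PP(A)\mu(q)\qquad(n\to\infty).
\]
Thus the stationary sequence $(Y_{kh})$ is mixing, hence ergodic.

\emph{Step 2: stationary start.} Birkhoff's theorem now gives the strong law for $Y$.
For the central limit theorem, the Cram\'er-Wold device lets us assume that $d=1$ and
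$\mu(f)=0$. By \eqref{e:decay}, the series $g=\sum_{k\ge0}P_{kh}f$ converges in
$L^2(\mu)$, and $f=g-P_hg$. Therefore, almost surely,
\[
\sum_{k=1}^Nf(Y_{kh})=\sum_{k=1}^N\Delta_k+P_hg(Y_0)-P_hg(Y_{Nh}),\qquad
\Delta_k=g(Y_{kh})-P_hg(Y_{(k-1)h}).
\]
The two boundary terms are bounded in $L^2$. The $\Delta_k$ are stationary ergodic
martingale differences, and
\[
\EE\Delta_1^2=\|g\|_2^2-\|P_hg\|_2^2=\mu\bigl(f\,(g+P_hg)\bigr)
=\mu(f^2)+2\sum_{k\ge1}\mu(fP_{kh}f)=\Sigma(f).
\]
Fact (b) gives the central limit theorem for $Y$.

\emph{Step 3: arbitrary start.} Use \eqref{e:glue} with the given $X_0$ and with $Y$
stationary. By Lemma \ref{l:meet}, $\tau<\infty$ almost surely, so
$\sum_{k=1}^N[f(Z_{kh})-f(Y_{kh})]$ is eventually constant in $N$. Both limit theorems
therefore pass from $Y$ to $Z$, which has the law of $X$.
\end{proof}

Continuity and the delta method turn this into the form that we shall use. An estimator
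is given an arbitrary fixed value on the event where its definition does not apply.

\begin{corollary}\label{c:plug}
Let $f$ be Borel with polynomial growth, and let $G$ be a $C^1$ map defined near
$\mu(f)$. Almost surely, $\hmu(f)$ lies in the domain of $G$ for all large $N$, and
$G(\hmu(f))\to G(\mu(f))$. Moreover,
\begin{equation}\label{e:delta}
\sqrt N\bigl(G(\hmu(f))-G(\mu(f))\bigr)\Rightarrow
\mathbf N\bigl(0,\ \nabla G(\mu(f))\,\Sigma(f)\,\nabla G(\mu(f))^T\bigr).
\end{equation}
\end{corollary}

\section{Estimate the drift parameters}\label{sec:est}

Throughout this section $X_0\in\RR$ and $h>0$ are arbitrary. In each case it remains to
write the estimator as $G(\hmu(f))$, where $G$ is $C^1$ near $\mu(f)$ and $G(\mu(f))$ is
the true parameter.

Cases II and III use the same differentiation rule. Put
\[
S(x)=\sigma^{-2}(-x^2,\,2x)^T,\qquad U=(0,\infty)\times\RR,\qquad
\eta_i=(\alpha_i,\beta_i)^T\in U.
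\]
For $\eta\in U$, let $\EE_{i,\eta}$ and $\Cov_{i,\eta}$ refer to a random variable $\xi$
with density proportional to $e^{\eta\cdot S(x)}I_i(x)$. By \eqref{e:psi}, every
polynomial $g$ satisfies
\begin{equation}\label{e:cond}
\mu(gI_i)/\mu(I_i)=\EE_{i,\eta_i}\,g(\xi).
\end{equation}
The Gaussian tails allow us to differentiate
$\int_{J_i}ge^{\eta\cdot S}dx\big/\int_{J_i}e^{\eta\cdot S}dx$ under the integral signs.
So $\EE_{i,\eta}\,g(\xi)$ is smooth on $U$, and the quotient rule gives
\begin{equation}\label{e:diff}
\nabla_\eta\,\EE_{i,\eta}\,g(\xi)=\Cov_{i,\eta}\bigl(g(\xi),S(\xi)\bigr).
\end{equation}

\subsection{Case I: Estimate $\alpha_i$ when $\beta_i=0$ and $\theta=0$}\label{sub:I}

Let $m=2$, fix a real number $n>0$, and take $f(x)=|x|^n(I_1(x),I_2(x))^T$. Write
$s_i=\sigma/\sqrt{\alpha_i}$ and $c_n=\Gamma(\frac{n+1}2)/\sqrt\pi$. For $p\ge0$ we have
$\int_0^\infty x^pe^{-x^2/s^2}dx=\frac12\Gamma(\frac{p+1}2)s^{p+1}$. Taking $p=0$ and
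$p=n$, we find that $\mu(f)$ has components $y_i=c_ns_i^{n+1}/(s_1+s_2)>0$. With
$j=3-i$, it follows that $y_i[1+(y_j/y_i)^{1/(n+1)}]=c_ns_i^n$, that is,
\[
\alpha_i=G_i(y_1,y_2):=\sigma^2
\left(\frac{c_n}{y_i\,[1+(y_j/y_i)^{1/(n+1)}]}\right)^{2/n}.
\]
The map $G=(G_1,G_2)^T$ is smooth on $(0,\infty)^2$. Corollary \ref{c:plug} therefore
gives Theorems 3.4 and 3.5 of \citet{HX}:

\begin{theorem}\label{t:I}
For every $n>0$, the estimator $G(\hmu(f))$ converges almost surely to
$(\alpha_1,\alpha_2)^T$ and satisfies \eqref{e:delta}.
\end{theorem}

\subsection{Case II: Estimate $\alpha_i$ when $\beta_i=0$ and $\theta\ne0$}\label{sub:II}

Again let $m=2$, and put $K_i(a)=\EE_{i,(a,0)}\,\xi$ for $a>0$. The estimator
$\widehat\alpha_{i,N}$ is defined as the solution $a$ of
\begin{equation}\label{e:II}
K_i(a)=\hmu(xI_i)/\hmu(I_i),\qquad i=1,2.
\end{equation}
The next result corresponds to Theorems 3.7 and 3.8 of \citet{HX}.

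\begin{theorem}\label{t:II}
Each equation in \eqref{e:II} has at most one solution, and almost surely it has one
for all large $N$. The estimator $(\widehat\alpha_{1,N},\widehat\alpha_{2,N})^T$
converges almost surely to $(\alpha_1,\alpha_2)^T$. It satisfies \eqref{e:delta} with
\[
f=(I_1,xI_1,I_2,xI_2)^T,\qquad
G(p_1,y_1,p_2,y_2)=\bigl(K_1^{-1}(y_1/p_1),\,K_2^{-1}(y_2/p_2)\bigr)^T.
\]
\end{theorem}

\begin{proof}
Consider $J_2=(\theta,\infty)$. Up to an endpoint, its intersection with
$[-|\theta|,|\theta|]$ is either empty or this whole interval, on which the density of
$\xi$ is then even. So this part contributes nothing to $\EE\xi$ or $\EE\xi^3$. Let
$w(r)=r$ for $r>|\theta|$ and $w(r)=0$ otherwise, and let $\xi'$ be an independent copy
of $\xi$. By \eqref{e:diff},
\[
-\sigma^2K_2'(a)=\Cov(\xi,\xi^2)=\Cov(w(|\xi|),\xi^2)
=\tfrac12\EE\bigl[(w(|\xi|)-w(|\xi'|))(\xi^2-\xi'^2)\bigr]>0.
\]
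Indeed, the integrand is nonnegative because $w$ is nondecreasing, and it is positive
when $\xi>\xi'>|\theta|$. The reflection $x\mapsto-x$ gives $K_1'>0$. So each $K_i$ is a
$C^1$ diffeomorphism onto an open interval. By \eqref{e:cond},
$G(\mu(f))=(\alpha_1,\alpha_2)^T$, and Corollary \ref{c:plug} applies.
\end{proof}

\begin{remark}
Theorem 3.7 of \citet{HX} asserts solvability for every $N$. This needs a
qualification: for $N=1$, one of the ratios in \eqref{e:II} is $0/0$. The exact condition
is as follows. Let $\phi$ and $\Phi$ be the standard normal density and distribution
function, and $s=\sigma/\sqrt{2a}$. Then $K_2(a)=s\phi(\theta/s)/(1-\Phi(\theta/s))$,
which tends to $\infty$ as $a\to0$ and to $\max(\theta,0)$ as $a\to\infty$. So the
second equation is solvable exactly when its right side is defined and exceeds
$\max(\theta,0)$. By reflection, the first is solvable exactly when its right side is
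defined and is less than $\min(\theta,0)$.
\end{remark}

\subsection{Case III: Estimate $\alpha_i$ and $\beta_i$ together}\label{sub:III}

Now $m$ and the thresholds are arbitrary. The estimator
$\widehat\eta_{i,N}=(\widehat\alpha_{i,N},\widehat\beta_{i,N})^T$ matches the first two
conditional moments on $J_i$ with their sample values. Equivalently, it is a solution
$\eta\in U$ of
\begin{equation}\label{e:III}
M_i(\eta)=\hmu(SI_i)/\hmu(I_i),\qquad\text{where }M_i(\eta)=\EE_{i,\eta}\,S(\xi).
\end{equation}

\begin{theorem}\label{t:III}
Each system \eqref{e:III} has at most one solution in $U$. Almost surely, it has one
for all large $N$, and $\widehat\eta_{i,N}\to\eta_i$ for $i=1,\ldots,m$.
\end{theorem}

\begin{proof}
By \eqref{e:diff}, the Jacobian matrix of $M_i$ is
\[
C_i(\eta)=\Cov_{i,\eta}\bigl(S(\xi),S(\xi)\bigr).
\]
It is positive definite, because for $\delta\ne0$ the polynomial $\delta\cdot S$ is not
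constant on $J_i$. As $U$ is convex, any two distinct points $\eta$ and $\eta+\delta$ of
$U$ satisfy
\[
\delta\cdot\bigl(M_i(\eta+\delta)-M_i(\eta)\bigr)
=\int_0^1\delta^TC_i(\eta+t\delta)\,\delta\,dt>0.
\]
So $M_i$ is injective. By the inverse function theorem, its image is open and its
inverse is $C^1$. Take
\[
f=(I_i,SI_i)_{i\le m},\qquad
G\bigl((p_i,y_i)_{i\le m}\bigr)=\bigl(M_i^{-1}(y_i/p_i)\bigr)_{i\le m}.
\]
By \eqref{e:cond} and $\mu(I_i)>0$, the map $G$ is $C^1$ near $\mu(f)$ and
$G(\mu(f))=(\eta_i)_{i\le m}$. Corollary \ref{c:plug} completes the proof.
\end{proof}

To describe the limiting covariance, define $\ell=(\ell_i)_{i\le m}:\RR\to\RR^{2m}$ by
\[
\ell_i(x)=\frac{I_i(x)}{\mu(I_i)}\,C_i(\eta_i)^{-1}\bigl(S(x)-M_i(\eta_i)\bigr).
\]

\begin{theorem}\label{t:IIIclt}
As $N\to\infty$, we have
$\sqrt N\,(\widehat\eta_{i,N}-\eta_i)_{i\le m}\Rightarrow\mathbf N(0,\Sigma(\ell))$.
\end{theorem}

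\begin{proof}
With $f$ and $G$ as above, the chain rule gives $\nabla G(\mu(f))f(x)=\ell(x)$. By the
bilinearity of covariance, the matrix in \eqref{e:delta} equals $\Sigma(\ell)$.
\end{proof}

\begin{remark}
For $m=2$, these two theorems contain Theorems 3.9 and 3.11 of \citet{HX}. Those
authors write the moment equations for $J_1$ in the variables $v=\beta_1/\alpha_1$ and
$u=\sqrt{2\alpha_1}(\theta-v)/\sigma$, and similarly for $J_2$. This substitution is a
diffeomorphism from $\{\alpha_1>0,\ \beta_1\ne\alpha_1\theta\}$ onto the open set
$\{u(\theta-v)>0\}$. Their local solution, transformed back, thus solves \eqref{e:III},
and by uniqueness it is $\widehat\eta_{i,N}$. For the same reason their map $\rho$ from
moments to parameters is locally our $G$, up to the ordering and scaling of the
coordinates. So their matrix $\bar\Sigma_3$ is $\Sigma(\ell)$ with the parameters listed
in the order $\alpha_1,\alpha_2,\beta_1,\beta_2$. Their conditions $\theta\ne0$,
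$\beta_i\ne\alpha_i\theta$ and $D_i\ne0$ (see Appendix \ref{app}) are not needed.
\end{remark}

\section{Conclusion}\label{sec:con}

The strong consistency and asymptotic normality of the generalized moment estimators
follow from the meeting time bound of Lemma \ref{l:meet} and the covariance identity
\eqref{e:diff}. The first uses only the inequality $b(x)-b(y)\le\kappa-a(x-y)$ for
$x\ge y$, so the jumps of the drift require no transformation or smoothing. The second
works within one regime at a time, so additional thresholds cost nothing. As in the
original theorem, $\sigma$ and the thresholds are taken as known, and we have not
addressed their estimation.

\appendix
\section{Computation of the determinants}\label{app}

Let $A=\phi(u)/\Phi(u)$. For the left regime, \citet{HX} assume that
\[
D_1(u)=Au^3+3Au+A^3u+2A^2u^2+3A^2-2
\]
is nonzero at the true parameter, and they report numerical evidence that it never
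vanishes. We show that $D_1(u)<0$ for every $u\in\RR$.

Let $\zeta$ be a standard normal variable conditioned on $\zeta\le u$. Integration by
parts gives $\EE\zeta=-A$ and $\EE\zeta^k=(k-1)\EE\zeta^{k-2}-u^{k-1}A$ for $k\ge2$. With
$Q=1+u^2+uA$, we obtain
\[
\Var\zeta=1-uA-A^2,\qquad\Cov(\zeta,\zeta^2)=-AQ,\qquad\Var(\zeta^2)=2-uAQ.
\]
The covariance matrix of $(\zeta,\zeta^2)$ is positive definite, so
\[
0<(1-uA-A^2)(2-uAQ)-A^2Q^2=2(1-uA-A^2)-AQ(u+A)=-D_1(u).
\]
For the right regime, with conditioning on $\zeta>\omega$, reflection gives the
determinant $-D_1(-\omega)>0$. This is their $D_2(\omega)$ with the constant term $+2$ in
place of the printed $-2$.

\end{document}
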